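# Restarted Smooth Primal-Dual Coordinate Descent Can Diverge on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate descent method SMART-CD of Alacaoglu, Tran-Dinh, Fercoq and Cevher comes with a restart intended to speed it up on well-posed problems. We analyze this restart for the general equality-constrained version of the method, with scalar coordinates, on $n\times n$ linear systems with unit columns and smallest singular value $\sigma$. For large $n$ and small $\sigma$, we give a system on which every restart rule, adaptive or not, that waits at least $Cn/\sigma$ iterations between reststarts needs $\Omega(n^2/\sigma^2)$ iterations per digit asymptotically. This order is attained, and it is the square of the accelerated complexity. If such a rule restarts more often than once per $n^2/C$ iterations, it diverges almost surely. For large $n$, every fixed period above a constant number of epochs diverges almost surely on some system. In mean square, a range of periods extending to order $n^2$ is unstable on every large system of bounded condition number.

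## 1 Introduction

We study restarts of SMART-CD [1], a randomized coordinate method for
$$\min_x\ f(x)+g(x)+h(Ax),\tag{1}$$
where $f$ is smooth, $g$ is separable, and all three functions are convex. The method smooths $h$ around a dual center $\dot y$ and drives the smoothing parameter to zero. With $n$ blocks, its error after $k$ iterations is $O(n/k)$.

To go faster under restricted strong convexity, [1, Section 3.6] proposes a restart that resets the parameters and moves $\dot y$ to the latest dual vector. This is the fastest variant in the support vector machine experiments of [1]. No guarantee is given for it, and we know of no later analysis.

We ask whether this restart can turn the $O(n/k)$ bound into a fast linear rate on the simplest instance of (1), an invertible system $Ax=c$. Suppose that $A$ has unit columns and smallest singular value $\sigma$. Plain randomized coordinate descent gains a digit in $O(n/\sigma^2)$ iterations [8], and its accelerated version in $O(n/\sigma)$ [9].

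**Our approach:** On linear systems, the potential inequality behind SMART-CD becomes an identity that dissipates only $\|A\tilde x-c\|^2/n^2$ per iteration. A restart is approximately a shear of the primal-dual state. A shear can raise or lower the potential, depending on its timing. We build a corrected potential whose gain at a restart does not depend on the timing, up to errors that can be amortized. We then show that the error stays spread over many coordinates, which turns growth in expectation into growth along almost every path.

**Our contributions:** The results concern the general equality-constrained version of SMART-CD. The lower bounds require large $n$.

- For small $\sigma$, we give one system that is hard for all restart rules whose runs last at least $Cn/\sigma$ iterations. The best of these rules needs $\Theta(n^2/\sigma^2)$ iterations per digit asymptotically.
- Every fixed period of at least a constant number of epochs diverges almost surely on some system. For $\sigma$ equal to a small constant, the threshold beyond which all periods are safe is $\Theta(n^2)$ iterations.
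- Every system of bounded condition number is unstable in mean square for periods between constant multiples of $n$ and $n^2$. For $A=I$, this extends down to one epoch.

**Paper organization:** Section 2 fixes the setting. Section 3 states the results, and Section 4 discusses related work and limitations. All proofs are in the supplementary document.

## 2 Preliminaries

**Notation:** We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $A_i$ for the columns of $A$. Let $H=A^\top A$, $\langle u,v\rangle_H=u^\top Hv$ and $\|u\|_H=\|Au\|$. An epoch is $n$ iterations. The symbol $\Delta$ denotes the increment over one step, and expectations of increments are conditional on the past.

**Assumptions on the template:**

**Assumption 1.** We have $f=g=0$ and $h=\delta_{\{c\}}$. The matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, is invertible and has unit columns. The blocks are scalars.

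All sampling distributions in [1, Algorithm 1] are then uniform. We set $x^\star=A^{-1}c$. A start $(x^0,\dot y)$ is *nontrivial* unless $\dot y=0$ and $x^0-x^\star$ is a multiple of some $e_i$.

**Restart rules:** A *run* consists of the iterations from one start or restart up to and including the next restarting iteration. A *restart rule* decides whether an iteration ends the run, before the coordinate of that iteration is drawn. It may use the data, the whole past, and independent randomness. If $N_k$ counts the restarts in the first $k$ iterations, the *restart frequency* is
$$\nu=\limsup_{k\to\infty}N_k/k.$$
A rule has *period* $K$ if every run has length $K$.

**Rates:** Let $\bar x^k$ be the output after $k$ iterations in total. Define
$$\rho=\limsup_{k\to\infty}\tfrac1k\log\|\bar x^k-x^\star\|.$$
We say that the method *diverges* if $\rho>0$. If $\rho<0$, a digit asymptotically costs of order $1/|\rho|$ iterations.

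**The hard systems:** For $0<\sigma<1$, let
$$A_\sigma=\big(\sigma^2I+(1-\sigma^2)\mathbf 1\mathbf 1^\top\big)^{1/2}.$$
This matrix has unit columns and smallest singular value $\sigma$.

## 3 The limits of restarted SMART-CD

### 3.1 The algorithm

Under Assumption 1, the method of [1, Section 3.4], with the restart of [1, Section 3.6], reads as follows.

> **Algorithm 1 (Restarted SMART-CD).** Input: $\beta_1>0$, $x^0$, $\dot y$.
>
> Set $\bar x^0=\tilde x^0=x^0$. For $j=0,1,\dots$:
> 1. Set $\tau_j=1/(j+n)$, $\beta_{j+1}=n\tau_j\beta_1$ and $\hat x^j=(1-\tau_j)\bar x^j+\tau_j\tilde x^j$.
> 2. Compute $y^j=\dot y+(A\hat x^j-c)/\beta_{j+1}$.
> 3. Draw $i$ uniformly and set $\tilde x^{j+1}=\tilde x^j-\beta_1(A_i^\top y^j)e_i$.
> 4. Output $\bar x^{j+1}=\hat x^j+n\tau_j(\tilde x^{j+1}-\tilde x^j)$.
> 5. If this iteration restarts, begin a fresh run with $x^0\leftarrow\tilde x^{j+1}$ and $\dot y\leftarrow y^j$.

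### 3.2 An equivalent recursion

**Proposition 3.1.** *Let $z=\tilde x-x^\star$, $w=\beta_1A^{-1}y$, $\ell=w-z$ and $s=Hw$. An iteration with coordinate $i$ maps $(z,\ell)$ to*
$$z^+=z-s_ie_i,\qquad \ell^+=\begin{cases}\ell+z^+/n&\text{in an ordinary iteration},\\ \ell+z&\text{in a restarting iteration}.\end{cases}\tag{2}$$
*Within a run, $\ell_0=\beta_1A^{-1}\dot y$ and*
$$\bar x^{j+1}-x^\star=\tfrac n{j+n}\,(w_j-s_ie_i-\ell_0).\tag{3}$$

We measure the state by
$$V=\|z\|^2+\|v\|_H^2,\qquad v=w-z/n.$$
Up to scaling, this is the potential used in [1].

### 3.3 Case 1: Almost sure behavior

**Theorem 3.2.** *There are absolute positive constants $\sigma_0,C_0,n_0$ with the following property. Let $n\ge n_0$, $\sigma\le\sigma_0$ and $A=A_\sigma$. Take any $\beta_1>0$, any nontrivial start, and any restart rule whose runs all last at least $C_0n/\sigma$ iterations. Then, almost surely,*
$$\rho\ \ge\ \frac{\sigma^2}4\Big(\nu-\frac{C_0}{n^2}\Big).$$

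These rules therefore need $\Omega(n^2/\sigma^2)$ iterations per digit, and they diverge when $\nu>C_0/n^2$. For $\sigma=\sigma_0$, plain coordinate descent needs only $O(n)$ iterations per digit on the same system.

Longer periods fail too, because the restarts can resonate with a small singular value.

**Theorem 3.3.** *There are absolute positive constants $c_1,C_1,n_1$ such that, for every $n\ge n_1$ and every period $K\ge C_1n$, some*
$$\sigma\ge c_1\min\{1,\ n^{3/2}/K\}$$
*makes Algorithm 1 diverge almost surely on $A_\sigma$, for every $\beta_1$ and every nontrivial start. If $K<n^2/C_0$, one can take $\sigma=\sigma_0$.*

The rate in Theorem 3.2 has the right order.

**Theorem 3.4.** *Let Assumption 1 hold with $\sigma_{\min}(A)\ge\sigma$. For every period $K\ge100n^2/\sigma^2$, the outputs converge linearly in mean square, and $\rho\le-\sigma^2/(150n^2)$ almost surely.*

Consider all systems with $\sigma_{\min}(A)\ge\sigma$, where $\sigma\le\sigma_0$ and $n$ is large. By Theorems 3.3 and 3.4, the threshold beyond which every period converges on all of them is
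$$\Omega(n^2+n^{3/2}/\sigma)\quad\text{and}\quad O(n^2/\sigma^2).\tag{4}$$
For fixed $\sigma$, it is $\Theta(n^2)$.

### 3.4 Case 2: Mean-square behavior on all well-conditioned systems

**Theorem 3.5.** *Let Assumption 1 hold and let $(x^0,\dot y)\ne(x^\star,0)$. We have*
$$\limsup_{k\to\infty}\tfrac1k\log\mathbb E\|\bar x^k-x^\star\|^2>0$$
*in each of the following cases.*

*(a) All singular values of $A$ lie in $[\sigma,M]$, $n\ge n_2$, and the period satisfies $m_0n<K\le\sigma^2n^2/(4M^2)$. Here $m_0$ and $n_2$ depend only on $\sigma$ and $M$.*

*(b) $A=I$, $n$ exceeds an absolute constant, and the period satisfies $n\le K\le n^2/4$.*

### 3.5 Other restart points and objectives

One may try to repair Step 5 by restarting from the output $\bar x^{j+1}$. This is not enough while the center still moves.

**Proposition 3.6.** *Let Assumption 1 hold, let $\dot y=0$ initially, and use $x^0\leftarrow\bar x^{j+1}$ in Step 5.*

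*(a) Keep the update $\dot y\leftarrow y^j$, with a period $K$ such that $K/n$ exceeds an absolute constant. Suppose that $7n/(2K)$ is a singular value of $A$, and that $x^0-x^\star$ is not orthogonal to an associated right singular vector. Then $\mathbb E\|A\bar x^k-c\|$ grows geometrically along the ends of runs.*

*(b) Keep $\dot y=0$ instead. With period $\lceil2n/\sigma_{\min}(A)\rceil$, each run at least halves $\mathbb E\|A\bar x-c\|^2$.*

Part (b) uses the fact that $0$ is the dual solution.

**Remark 3.7.** The failure in Theorem 3.3 does not need $g=0$. Let $g$ be separable, convex, and affine near $x^\star$. An example is the $\ell_1$ norm when $x^\star$ has no zero entry. For the same matrix and period, almost surely $\tilde x^k$ does not converge to $x^\star$ unless it eventually equals $x^\star$.

## 4 Conclusions

The restart of SMART-CD can destroy convergence, and on our hard systems no rule in Theorem 3.2 recovers acceleration.

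Restarting is well understood in neighboring settings. O'Donoghue and Candès [4] study it for accelerated gradient methods. For $h=0$, Fercoq and Qu [5] obtain linear convergence of suitably restarted accelerated coordinate descent without an accurate growth constant. Primal-dual methods restarted from averages of both variables converge linearly under error bounds [6, 7].

The center update in [1] comes from the deterministic method of [2]. The closest positive result is [3], which proves an $O(1/k)$ rate for a deterministic variant. That variant freezes the smoothing parameter within each run and lengthens the runs geometrically. Our results show that the original fixed-period scheme admits no general convergence guarantee.

Several ingredients have precedents. The ordinary iteration in (2) is a randomized linearized multiplier method [11], and Luke and Malitsky [10] observed the equivalence of such schemes with accelerated primal methods. Linear systems give counterexamples for multi-block ADMM [12], and second-moment instability of randomized ADMM appears in [13]. The matrices $A_\sigma^2$ are standard in comparisons of coordinate orders [14, 15]. Adding correctors to a logarithmic potential is a classical device in stochastic stability [16].

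Our results do not conflict with the theorems of [1], which concern a single run, or with its experiments. We have not analyzed its variant for Lipschitz $h$ or its special variant with $\tau_0=1$. The constants in our lower bounds are not computed. The almost sure behavior for shorter runs remains open, as does the gap in (4) when $\sigma\to0$.

## References

[1] A. Alacaoglu, Q. Tran-Dinh, O. Fercoq, V. Cevher. Smooth primal-dual coordinate descent algorithms for nonsmooth convex optimization. NIPS, 2017. arXiv:1711.03439.

[2] Q. Tran-Dinh, O. Fercoq, V. Cevher. A smooth primal-dual optimization framework for nonsmooth composite convex minimization. *SIAM J. Optim.*, 2018.

[3] Q. Tran-Dinh, A. Alacaoglu, O. Fercoq, V. Cevher. An adaptive primal-dual framework for nonsmooth convex minimization. arXiv:1808.04648.

[4] B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. *Found. Comput. Math.*, 2015.

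[5] O. Fercoq, Z. Qu. Restarting the accelerated coordinate descent method with a rough strong convexity estimate. *Comput. Optim. Appl.*, 2020.

[6] D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.

[7] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.

[8] D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 2010.

[9] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.

[10] D. R. Luke, Y. Malitsky. Block-coordinate primal-dual method for nonsmooth minimization over linear constraints. In *Large-Scale and Distributed Optimization*, Springer, 2018.

[11] X. Gao, Y. Xu, S. Zhang. Randomized primal-dual proximal block coordinate updates. *J. Oper. Res. Soc. China*, 2019.

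[12] C. Chen, B. He, Y. Ye, X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. *Math. Program.*, 2016.

[13] K. Mihić, M. Zhu, Y. Ye. Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization. *Math. Program. Comput.*, 2021.

[14] C.-P. Lee, S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.*, 2019.

[15] R. Sun, Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

[16] R. Khasminskii. *Stochastic Stability of Differential Equations*. Second edition, Springer, 2012.

[17] Y. Katznelson, L. Tzafriri. On power bounded operators. *J. Funct. Anal.*, 1986.

---

# Supplementary document

## A Key lemmas

**Lemma A.1.** *Every state satisfies $\max_j|s_j|\le\|w\|_H\le\sqrt{2V}$. In an ordinary iteration,*
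$$v^+=w-s_ie_i,\qquad (Hv^+)_i=0,\qquad \ell^+=(1-\tfrac1n)\ell+\tfrac1nv^+,$$
$$\Delta V=-2\big(s_iz_i-\mathbb E[s_iz_i]\big)-\|z\|_H^2/n^2.\tag{5}$$

*Proof.* The first claim follows from $H_{jj}=1$ and $\|H\|\le n$. By (2), $v^+=\ell+z^+$, which gives the next three. For (5), combine
$$\|z^+\|^2=\|z\|^2-2s_iz_i+s_i^2,\qquad \|v^+\|_H^2=\|w\|_H^2-s_i^2$$
with $\|v\|_H^2=\|w\|_H^2-2\langle s,z\rangle/n+\|z\|_H^2/n^2$. ∎

**Lemma A.2.** *Almost surely, $\limsup_k\frac1{2k}\log V_k\le\max\{\rho,-1/n\}$. If $\mathbb E\|\bar x^k-x^\star\|^2$ grows at most subexponentially, so does $\mathbb EV_k$.*

*Proof.* Translate so that $x^\star=0$. Within a run, $z_1=\bar x^1$ and
$$nz_{j+1}=(n-1)z_j+(j+n)\bar x^{j+1}-(j+n-1)\bar x^j.$$
Hence $z_k=O(e^{rk})$ for every $r>\max\{\rho,-1/n\}$.

If $r>0$, summing (2) gives $\ell_k=O(e^{rk})$. If $r<0$, it gives $\ell_k=\ell_\infty+O(e^{rk})$. In that case the steps $(Hw_k)_{i_k}$ tend to zero. Every coordinate is drawn infinitely often, so $H\ell_\infty=0$ and $\ell_\infty=0$.

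The argument for $r>0$ also applies to $L^2$ norms, which proves the second claim. ∎

## B Analysis of restarted SMART-CD

### B.1 The proof of Theorem 3.2

In Sections B.1 and B.2, $C$ and $O(\cdot)$ involve only absolute constants, and $\epsilon=\sigma+n^{-1/2}$ is sufficiently small.

**Coordinates.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Put
$$\xi=\Pi z,\quad \eta=\sigma\Pi\ell,\quad W=\mathbf 1^\top w,\quad \Lambda=\mathbf 1^\top\ell,\quad Z=W-\Lambda,\quad b=1-\sigma^2+\sigma^2/n.$$
Then
$$s_j=\sigma\eta_j+\sigma^2\xi_j+bW,\qquad V=\|\xi\|^2+\|\eta+(1-\tfrac1n)\sigma\xi\|^2+\tfrac{Z^2}n+b\big(W-\tfrac Zn\big)^2.\tag{6}$$
Write $\delta=-s_i\Pi e_i$ and $t=W-s_i$. Every iteration has $\xi^+=\xi+\delta$. The other variables evolve by
$$\begin{array}{llll}\text{ordinary:}&\eta^+=\eta+\frac\sigma n\xi^+,&\Lambda^+=\Lambda+\frac{t-\Lambda}n,&W^+=t+\frac{t-\Lambda}n,\\[3pt] \text{restarting:}&\eta^+=\eta+\sigma\xi,&\Lambda^+=W,&W^+=W+t-\Lambda.\end{array}\tag{7}$$

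Call a nonzero state *settled* if $(Hv)_j=0$ for some $j$, that is,
$$b\,(W-Z/n)=-\sigma\big(\eta_j+(1-\tfrac1n)\sigma\xi_j\big).\tag{8}$$
From a nontrivial start, the first iteration produces a nonzero state, which is settled by Lemma A.1. We group each restarting iteration with the next iteration into a *restart step*. Each remaining iteration after the first is an *ordinary step*. Lemmas B.1 and B.2 show that no step reaches zero, so every step starts at a settled state.

By homogeneity, we analyze each step with its initial state scaled to $V=1$. Set
$$p_j=\xi_j^2+\eta_j^2,\qquad q=\sum_jp_j^2,\qquad \mathcal E=\frac{\sigma^2}{n^2}+\frac{W^2+\Lambda^2}n+W^4.$$
The quantity $q$ is small when the error is spread over many coordinates. Equations (6) and (8) give
$$\sum_jp_j\le1+2\sigma,\quad |\Lambda|\le2\sqrt n,\quad |W|\le C\big(\sigma q^{1/4}+|\Lambda|/n\big),\quad |W|+\max_j|s_j|\le C\epsilon.\tag{9}$$
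We also have $|t|\le\sigma^2|W|+2\sigma\sqrt{p_i}$ and
$$\mathbb E\delta=-\tfrac1n(\sigma\eta+\sigma^2\xi),\qquad \mathbb E\|\delta\|^2\le\mathbb Es_i^2\le C(\sigma^2/n+W^2).\tag{10}$$

**Three correctors.** Define
$$\phi(x,y)=(x^2+y^2)^2+\sigma\big(\tfrac72x^3y+\tfrac52xy^3\big),\qquad Q=\sum_j\phi(\xi_j,\eta_j)=(1+O(\sigma))q.$$
Let $X=\|\xi\|^2$, $P=\|\eta\|^2$, $S=2\langle\xi,\eta\rangle$ and $U=V-(2+\sigma^2)P$. Let $\mu$ be the root in the upper half-plane of
$$(1+\sigma^2)\mu^2+\sigma(3+\sigma^2)\mu+2(2+\sigma^2)=0.\tag{11}$$
Thus $-\frac32\sigma\le\operatorname{Re}\mu\le-\sigma$ and $\operatorname{Im}\mu=2+O(\sigma^2)$. The correctors are the scale-invariant functions
$$\hat q=\frac Q{V^2},\qquad a=\frac{U+\frac12(1+\sigma^2)\mu S}V,\qquad \Gamma=\frac{W^4}{V^2}+\frac{W^2/n+\Lambda^2}V.$$
Every nonzero state has $\hat q+|a|\le C$ and $\Gamma\le Cn$. The complex number $a$ measures the imbalance and correlation between the primal and dual errors.

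We repeatedly use one elementary fact. If $\psi$ is a homogeneous quartic with bounded coefficients, then $\sum_j\psi(\xi_j,\eta_j)$ has gradient and Hessian bounded independently of $n$ on each bounded Euclidean ball.

**Lemma B.1 (ordinary steps).** *We have $|\Delta V|\le C\epsilon$, and:*

*(a)* $\mathbb E\Delta\log V\ge-C(\sigma^2q/n+\mathcal E)$.

*(b)* $\mathbb E\Delta\hat q\le-\sigma^2q/(4n)+C\mathcal E$.

*(c)* $\mathbb E\Delta a=\sigma\mu a/n+O(\sigma^2q/n+\mathcal E)$, *and* $\mathbb E\Delta|a|^2\le-2\sigma^2|a|^2/n+C(\sigma^2q/n+\mathcal E)$.

*(d)* $\mathbb E\Delta(\Lambda^2/V)\le-\frac{2}{3n}\Lambda^2+C(\sigma^2/n^2+\sigma^4W^2/n)$, *and* $\mathbb E\Delta\Gamma\le-\mathcal E/2+C(\sigma^2/n^2+\sigma^4q/n)$.

*Proof.* (a) Write $u=\Delta V$. In (5), substitute $z_i=\xi_i+Z/n$ and $\|z\|_H^2=\sigma^2X+bZ^2$. Using (9), we get
$$|u|\le C\epsilon,\qquad 0\le-\mathbb Eu\le\min\{1/n,\ C\mathcal E\},\qquad \mathbb Eu^2\le C\epsilon^2/n.\tag{12}$$
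More precisely, $u=-2\sigma\xi_i\eta_i+R_V$, where
$$|R_V|\le C\big(\sigma^2p_i+|W\xi_i|+\sigma/n+\sigma|Z|\sqrt{p_i}/n\big)+\|z\|_H^2/n^2.$$
Therefore
$$\mathbb ER_V^2\le C(\sigma^4q/n+\mathcal E),\qquad \mathbb Eu^2\le C(\sigma^2q/n+\mathcal E).\tag{13}$$
Now use $\log(1+u)\ge u-u^2$.

(b) Expand $Q$ first in $\xi$. The linear term is given by (10). For $d=2,3,4$,
$$\mathbb E|\delta_j|^d\le|s_j|^d/n+n^{-d}\,\mathbb E|s_i|^d.$$
We have
$$0\le\tfrac12\phi_{xx}(\xi_j,\eta_j)=6\xi_j^2+2\eta_j^2+O(\sigma p_j),\qquad s_j^2\le1.01\sigma^2\eta_j^2+C(\sigma^4p_j+W^2).$$
So the expected quadratic term is at most
$$1.01\frac{\sigma^2}n\sum_j(6\xi_j^2+2\eta_j^2)\eta_j^2+C(\sigma^3q/n+\mathcal E).$$
The cubic and quartic terms contribute $O(\sigma^3q/n+|W|^3/\sqrt n+\mathcal E)$, and $|W|^3/\sqrt n\le\mathcal E$.

The update of $\eta$ then adds $\frac\sigma n\sum_j\xi_j^+\phi_y(\xi_j^+,\eta_j)+O(\sigma^2/n^2)$. By (10), replacing $\xi^+$ with $\xi$ changes its expectation by $O(\mathcal E)$.

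The coefficients of $\phi$ were chosen so that
$$\sigma(x\phi_y-y\phi_x)-\sigma^2x\phi_x+\sigma^2(6x^2+2y^2)y^2=\big(-\tfrac12\sigma^2+O(\sigma^3)\big)(x^2+y^2)^2.$$
Since $(6x^2+2y^2)y^2\le\frac94(x^2+y^2)^2$, we conclude that
$$\mathbb E\Delta Q\le-0.45\,\sigma^2q/n+C\mathcal E.$$

A first-order expansion also gives $\Delta Q=-4\sigma p_i\xi_i\eta_i+R_Q$, with
$$|R_Q|\le C\big(\sigma^2p_i^2+|W|p_i^{3/2}+|s_i|/n+s_i^2+\sigma/n\big).$$
Thus $|\Delta Q|\le C\epsilon$, and $R_Q$ obeys the same bound as $R_V$ in (13). Next,
$$\Delta\hat q=\Delta Q-2Qu-2u\Delta Q+3Qu^2+O(\epsilon u^2).$$
Take expectations, and apply Young's inequality to the products that contain $R_V$ or $R_Q$. This gives
$$\mathbb E\Delta\hat q\le\frac{\sigma^2}n\Big[-0.42\,q+\sum_j4\xi_j^2\eta_j^2(3q-4p_j)\Big]+C\mathcal E.$$
Let $m=\sum_jp_j$. The largest $p_j$ is at least $q/m\ge3q/4$, so its term is nonpositive. For the other terms, use $4\xi_j^2\eta_j^2\le p_j^2$ and $p(3q-4p)\le9q^2/16$. The sum is at most
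$$\tfrac9{16}q^2(m-q/m)\le\tfrac9{64}m^3q\le0.15\,q.$$
This proves (b).

(c) By (6),
$$V=V_\perp+O(\sigma/n+W^2+\Lambda^2),\qquad V_\perp:=(1+\sigma^2)X+P+\sigma S.\tag{14}$$
Equations (7) and (10) give
$$\mathbb E\Delta P=\tfrac\sigma nS+O(\mathcal E),\qquad \mathbb E\Delta S=\tfrac\sigma n(2X-2P-\sigma S)+O(\mathcal E).$$
Eliminating $X$ through (14), we obtain
$$\mathbb E\Delta U=-\frac\sigma n(2+\sigma^2)S+O(\mathcal E),\qquad \mathbb E\Delta S=\frac\sigma n\cdot\frac{2U-\sigma(3+\sigma^2)S}{1+\sigma^2}+O(\mathcal E).$$
By (11), $\mathbb E\Delta(aV)=\sigma\mu a/n+O(\mathcal E)$.

Moreover, $\Delta P=O(\sigma/n)$ and $\Delta S=-2s_i\eta_i+O(\sigma/n)$. With (13), this gives $\mathbb E|\Delta(aV)|^2\le C(\sigma^2q/n+\mathcal E)$. Both claims now follow from $\Delta a=(\Delta(aV)-au)/(1+u)$.

(d) By (7), $(\Lambda^+)^2\le(1-\frac7{4n})\Lambda^2+Ct^2/n$. By (12), $\mathbb E[1/V^+]\le1+(1+C\epsilon^2)/n$. Since $\mathbb Et^2\le C(\sigma^4W^2+\sigma^2/n)$, the first claim follows.

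For the second, (7) and $\Lambda^2\le4n$ give
$$\mathbb E(W^+)^2\le C(\sigma^4W^2+\sigma^2/n+\Lambda^2/n^2),\qquad \mathbb E(W^+)^4\le C(\sigma^8W^4+\sigma^4q/n+\Lambda^2/n^3).$$
Combine these bounds with the first claim, using $V^+\ge1/2$. ∎

Define
$$\Phi=\log V-\tfrac12|a|^2,\qquad \mathcal X=\sigma(|a|^2+\hat q)+\Lambda^2/V,\qquad \mathcal R=\mathcal X+\sigma^3+\sigma/n.$$

**Lemma B.2 (restart steps).** *The final potential is at least $n^{-3}/C$, and*
$$\mathbb E\Delta\Phi\ge\sigma^2-C\mathcal R,\quad \mathbb E\Delta\hat q\le C\mathcal R,\quad \mathbb E\Delta\Gamma\le C\mathcal R,\quad \mathbb E\Delta\operatorname{Im}a\ge\sigma/2-C\mathcal R.$$

*Proof.* Primes and double primes denote the states after the first and second iterations of the step. Fix a small absolute constant $\epsilon_0$, and take $\epsilon$ much smaller.

*Case $|\Lambda|\le\epsilon_0$.* Put $\varrho=\sigma/n+W^2+\Lambda^2$. By (9) and $\sigma^2\sqrt q\le\sigma q+\sigma^3$, we have $\varrho\le C\mathcal R$. Two applications of (7) and (10) give
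$$(\xi'',\eta'')=(\xi,\eta+\sigma\xi)+e,$$
where $\|e\|+|W''|+|\Lambda''|\le C\epsilon_0$ and
$$\|\mathbb Ee\|\le C\sigma/n,\qquad \mathbb E\big[\|e\|^2+(W'')^2+(\Lambda'')^2\big]\le C\varrho.$$
In particular, $V''\ge1/2$ and $\mathbb E\Gamma''\le C\varrho$.

Replace $V$ by $V_\perp$ in the definitions of $U$, $a$, $\hat q$ and $\Phi$. By (14), this costs $O(\varrho)$ in expectation at each end of the step. The resulting functions of $(\xi,\eta)$ have bounded first and second derivatives near the unit sphere. Dropping $e$ therefore costs another $O(\varrho)$.

It remains to examine the shear $\eta\mapsto\eta+\sigma\xi$, and we may take $V_\perp=1$. Then $|U|+|S|\le C|a|$, $S=(1+O(\sigma^2))\operatorname{Im}a$ and $X=\frac12+O(|a|+\sigma^2)$. The shear gives
$$\Delta P=\sigma S+\sigma^2X,\qquad \Delta S=2\sigma X,\qquad \Delta V_\perp=\sigma S+3\sigma^2X.$$
Hence $\Delta\hat q=O(\sigma q)$ and $\Delta a=\mathrm i\sigma+O(\sigma|a|+\sigma^2)$. Furthermore,
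$$\Delta\log V_\perp=\sigma\operatorname{Im}a+\tfrac32\sigma^2+O(\sigma|a|^2+\sigma^3),$$
$$\Delta\tfrac12|a|^2=\sigma\operatorname{Im}a+\tfrac12\sigma^2+O(\sigma|a|^2+\sigma^3).$$
The terms $\sigma\operatorname{Im}a$ cancel in $\Delta\Phi$, leaving $\sigma^2$. The bound on $\Delta\operatorname{Im}a$ follows from $C\sigma|a|\le\sigma/4+C^2\sigma|a|^2$.

*Case $|\Lambda|>\epsilon_0$.* Here $\mathcal R\ge\epsilon_0^2$, while $a$ and $\hat q$ are bounded. It suffices to prove $V''\ge n^{-3}/C$, $\mathbb E\log V''\ge-C$ and $\mathbb E\Gamma''\le C$.

Since $\ell'=\ell''-z''/n$, we have $\|\eta'\|\le C\sqrt{V''}$ and $|\Lambda'|\le C\sqrt{nV''}$. Insert $\Lambda'=W$ and $\eta'=\eta+\sigma\xi$ in (8). This gives
$$|Z|\le Cn^{3/2}\sqrt{V''}+C\sigma^2.$$
As $|Z|\ge\epsilon_0/2$, we get $V''\ge n^{-3}/C$.

Next, $W'=-\Lambda+O(\epsilon)$ and $\|(\xi',\eta')\|\le2$. So $|s_j'|\ge\epsilon_0/2$ for every $j$. All but $64/\epsilon_0^2$ coordinates satisfy $|\xi_j'|\le\epsilon_0/4$. If the second iteration draws such a coordinate, then $|\xi_j''|\ge\epsilon_0/8$ and $|\Lambda''|\le1$. In that event $V''\ge1/C$ and $\Gamma''\le C$.

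The complementary event has probability at most $C/n$. On it, use $\log V''\ge-C\log n$ and $\Gamma''\le Cn$. ∎

We now amortize the restart errors over the preceding run. Let
$$\mathcal G=\frac{\sigma^2}n(|a|^2+q)+\mathcal E.$$

**Lemma B.3.** *Suppose that all runs last at least $\theta n/\sigma$ iterations, for a sufficiently large absolute constant $\theta$. There is an adapted process $\mathcal Z\le\log V$, with increments bounded for fixed $n$ and $\sigma$, such that*
$$\mathbb E\Delta\mathcal Z\ge\begin{cases}\mathcal G/2-C\sigma^2/n^2&\text{in an ordinary step},\\ \sigma^2/2+\mathcal X-C\sigma/n&\text{in a restart step}.\end{cases}$$

*Proof.* Set $\mathcal Y=\Phi-\alpha_1\hat q-\alpha_2\Gamma$. Choose the constant $\alpha_1$ large, then $\alpha_2$ large, then $\sigma$ small. By Lemma B.1, ordinary steps satisfy $\mathbb E\Delta\mathcal Y\ge\mathcal G-C\sigma^2/n^2$. By Lemma B.2, restart steps satisfy $\mathbb E\Delta\mathcal Y\ge\sigma^2-\alpha_3\mathcal R$ for an absolute constant $\alpha_3$.

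Let $j$ count the ordinary steps since the last restart step, or since the start. Put $\varphi=\min\{1,2\sigma j/(\theta n)\}$. A restart step takes $\varphi$ from $1$ to $0$, so it has $\Delta(\varphi\mathcal X)=-\mathcal X$.

In an ordinary step, Lemma B.1 gives $\mathbb E\Delta\mathcal X\le C\sigma\mathcal G+C\sigma^2/n^2$. Also, $\mathcal X\le2n\mathcal G/\sigma$. Therefore
$$\mathbb E\Delta(\varphi\mathcal X)\le C(\sigma+1/\theta)\mathcal G+C\sigma^2/n^2.$$
Take $\mathcal Z=\mathcal Y-(\alpha_3+1)\varphi\mathcal X$, with $\theta$ large and $\sigma$ small. Its increments are bounded because the correctors are bounded and each step changes $\log V$ by a bounded amount. ∎

To finish, apply the strong law for martingales with bounded increments to $\mathcal Z$. We have $N_k\le\sigma k/(\theta n)$, so the terms $C\sigma/n$ sum to $O(\sigma^2k/n^2)$. Almost surely, at the ends of steps,
$$\log V_k\ge\tfrac12\sigma^2N_k-C\sigma^2k/n^2-o(k).$$
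Choose $C_0\ge\max\{\theta,2C\}$. The resulting lower bound on $\limsup\frac1{2k}\log V_k$ exceeds $-1/n$, so Lemma A.2 transfers it to $\rho$. ∎

### B.2 The proofs of Theorem 3.3 and Remark 3.7

Take $C_1=C_0/\sigma_0$. If $K<n^2/C_0$, Theorem 3.2 applies with $\sigma=\sigma_0$.

Otherwise, put $\vartheta=K\sigma/n$ and $\omega=\sigma\operatorname{Im}\mu/n$, and fix a small absolute constant $c_2$. Let $\sigma$ vary so that $\vartheta$ ranges over $[c_2\sqrt n/2,\ c_2\sqrt n]$. Then $\sigma=O(n^{-1/2})$, and Lemma B.3 applies for large $n$. The quantity $(K-2)\omega$ is continuous in $\sigma$ and covers an interval of length at least $c_2\sqrt n/2$. So we can choose $\sigma$ with
$$(K-2)\omega\in2\pi\mathbb Z.$$

Each period has $K-2$ ordinary steps and one restart step. With $j$ as in Lemma B.3, define $\mathcal B=\operatorname{Im}(e^{-\mathrm i\omega j}a)$. Since $e^{-\mathrm i\omega}(1+\sigma\mu/n)=1+O(\sigma^2/n)$, Lemma B.1(c) gives
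$$\mathbb E\Delta\mathcal B\ge-C\sigma^2|a|/n-C\mathcal G$$
in ordinary steps. At both ends of a restart step, $\mathcal B=\operatorname{Im}a$. There, $\mathbb E\Delta\mathcal B\ge\sigma/2-C\mathcal R$.

Consider $\mathcal Z+\gamma\mathcal B$ for small $\gamma>0$. Its drift in an ordinary step is at least
$$\frac{\sigma^2}n\Big(\frac{|a|^2}4-C\gamma|a|-\frac Cn\Big)\ge-\frac{C'\sigma^2}n\Big(\gamma^2+\frac1n\Big).$$
Its drift in a restart step is at least $\gamma\sigma/2-C'\sigma/n$, where $C'$ is absolute. Take $\gamma=1/(4C'\vartheta)$. The drifts over one period sum to at least
$$\sigma\Big(\frac1{16C'\vartheta}-\frac{2C'\vartheta}n\Big),$$
which is positive when $c_2$ is small. Since $\mathcal B$ is bounded, the strong law and Lemma A.2 give $\rho>0$ almost surely.

For Remark 3.7, suppose that $\tilde x^k\to x^\star$. From some time $T$ on, every proximal step lands where $g$ is affine. The iterates then follow (2), with $y$ measured from the dual solution.

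Our estimates apply from every settled state, after discarding an incomplete period. So, for each fixed $T$, this linear recursion almost surely either reaches zero or has $V_k$ growing exponentially. Exponential growth is impossible when $z_k$ is bounded, by (2). A union over $T$ completes the proof. ∎

### B.3 The proof of Theorem 3.4

Let $B=\langle\ell-z/n,z\rangle=\langle v-z,z\rangle$. In an ordinary iteration $B^+=\langle\ell,z^+\rangle$, so
$$n\,\mathbb E\Delta B=\|z\|^2-\|\ell\|_H^2-\langle\ell,z\rangle_H\le\frac3{2\sigma^2}\|z\|_H^2-\frac12\|\ell\|_H^2.$$
Set $\tilde V=V+\sigma^2B/(3n)$. Since $|B|\le(1+\frac1{2\sigma})V$, we have $\frac34V\le\tilde V\le\frac54V$. Using (5) and $V\le3\sigma^{-2}\|z\|_H^2+2\|\ell\|_H^2$, we get
$$\mathbb E\Delta\tilde V\le-\frac{\|z\|_H^2}{2n^2}-\frac{\sigma^2\|\ell\|_H^2}{6n^2}\le-\frac{\sigma^2}{15n^2}\tilde V.$$
With $\lambda=1-\sigma^2/(15n^2)$, it follows that $\mathbb EV_j\le\frac53\lambda^jV_0$ within a run.

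Lemma A.1 gives $\|\ell^+\|_H^2\le(1-\frac1n)\|\ell\|_H^2+V^+/n$. Summing the geometric series, $\mathbb E\|\ell_j\|_H^2\le\lambda^j(\|\ell_0\|_H^2+2V_0)$. So $\mathcal N=V+\|\ell\|_H^2$ satisfies $\mathbb E\mathcal N_j\le4\lambda^j\mathcal N_0$.

A restarting iteration has $\ell^+=w$ and $v^+=w+v-\ell-(1-\frac1n)s_ie_i$. Hence
$$\|z^+\|\le(1+\sqrt2)\sqrt{\mathcal N},\qquad \|\ell^+\|_H\le\sqrt{2\mathcal N},\qquad \|v^+\|_H\le3\sqrt{2\mathcal N},$$
and $\mathcal N^+\le26\mathcal N$. One period therefore multiplies $\mathbb E\mathcal N$ by at most
$$104\,\lambda^{K-1}\le\exp\big(-\sigma^2K/(75n^2)\big).$$
By (3), $\|\bar x^{j+1}-x^\star\|_H\le\|w_j\|_H+\|\ell_0\|_H$. This proves the mean-square rate. Markov's inequality and the Borel–Cantelli lemma give the bound on $\rho$. ∎

### B.4 The proof of Theorem 3.5

In this section, constants may depend on $\sigma$ and $M$, but not on $n$ or $A$.

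Let $\Sigma$ be the second-moment matrix of $(\ell,z)$, measured in the trace norm $\|\cdot\|_1$. Put $u_i=(0,e_i)$ and $d_i=(He_i,He_i)$, and define
$$D=\begin{pmatrix}0&I\\-H&-H\end{pmatrix},\qquad \mathcal L\Sigma=D\Sigma+\Sigma D^\top+\sum_i(d_i^\top\Sigma d_i)\,u_iu_i^\top.$$
By (2), an ordinary iteration acts on $\Sigma$ as $I+\mathcal L/n+O(n^{-2})$, and $\|\mathcal L\|\le C$.

The semigroup $e^{t\mathcal L}$ preserves positive semidefiniteness, as its Duhamel expansion shows. By the computation behind (5), it conserves the linear functional
$$\mathcal V(\Sigma)=\mathbb E\big(\|z\|^2+\|w\|_H^2\big).$$
On positive semidefinite matrices, $\mathcal V$ is comparable to the trace. Hence $\sup_t\|e^{t\mathcal L}\|\le C$, also on complex matrices.

We use the Katznelson–Tzafriri theorem [17]: *if $T$ is a power-bounded operator on a complex Banach space, and its spectrum meets the unit circle in at most the point $1$, then $\|T^j(T-I)\|\to0$.*

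**Lemma B.4.** *As $t\to\infty$, $\|\mathcal Le^{t\mathcal L}\|\to0$ uniformly in $n$ and $A$.*

*Proof.* The matrix $D$ splits orthogonally into stable $2\times2$ blocks from a compact family. So $\|e^{tD}\|\le Ce^{-t/C}$.

Put $g_{ij}(t)=d_i^\top e^{tD}u_j$. Along $e^{tD}u_j$, the quantity $\|z\|^2+\|w\|_H^2$ starts at $2$ and has derivative $-2\|Hw\|^2$. Thus
$$\sum_i\int_0^\infty g_{ij}^2=1,\qquad \sum_i\int_0^\infty(g_{ij}')^2\le C.$$

Fix a real $\omega\ne0$, and let $G_{ij}=\int_0^\infty e^{-\mathrm i\omega t}g_{ij}(t)^2\,dt$. For fixed $j$, choose phases $\chi_i$ with $|G_{ij}|=\int g_{ij}^2\cos(\omega t-\chi_i)$. For small $\tau>0$, let $E_i$ be the set of $t\ge0$ for which $\omega t-\chi_i$ is at distance less than $|\omega|\tau/2$ from $2\pi\mathbb Z$.

The set $E_i+\tau$ is disjoint from $E_i$. Comparing $g_{ij}(t)$ with $g_{ij}(t+\tau)$ gives
$$\int_{E_i}g_{ij}^2\le2\int_{E_i^c}g_{ij}^2+2\tau^2\int_0^\infty(g_{ij}')^2.$$
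For $\tau$ small enough, $\sum_i\int_{E_i^c}g_{ij}^2\ge1/6$. Consequently,
$$\|G\|_{\ell^1\to\ell^1}\le1-\tfrac16\big(1-\cos(\omega\tau/2)\big)<1,$$
uniformly in $n$ and $A$.

Write $\mathcal L=\mathcal L_0+\mathcal U\mathcal D$, where
$$\mathcal L_0\Sigma=D\Sigma+\Sigma D^\top,\qquad \mathcal D\Sigma=(d_i^\top\Sigma d_i)_i\in\ell^1,\qquad \mathcal Ux=\sum_ix_iu_iu_i^\top.$$
The resolvent $R_0=(\mathrm i\omega-\mathcal L_0)^{-1}$ is uniformly bounded, and $G=\mathcal DR_0\mathcal U$. Hence
$$(\mathrm i\omega-\mathcal L)^{-1}=R_0+R_0\mathcal U(I-G)^{-1}\mathcal DR_0$$
is uniformly bounded too.

Take any sequence of admissible matrices, and let $\mathbf L$ be the $\ell^\infty$ direct sum of their operators. Its semigroup is bounded, and its spectrum meets the imaginary axis at most in $0$. By spectral mapping, the cited theorem applies to $T=e^{\tau'\mathbf L}$ for every $\tau'>0$. For small $\tau'$, $T-I$ is $\mathbf L$ times a commuting invertible operator. So $\|\mathbf Le^{t\mathbf L}\|\to0$. The sequence was arbitrary, which proves uniformity. ∎

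*Part (a).* Fix a small $\varepsilon>0$. Apply Lemma B.4 to the last $m_0n$ ordinary iterations of a run, choosing first the integer $m_0$ and then $n_2$ large. Just before the restart,
$$\|\mathcal L\Sigma\|_1\le\varepsilon\,\mathcal V(\Sigma).$$
Under $\mathcal L$, the derivatives of $\mathbb E\|\ell\|_H^2$ and $\mathbb E\langle\ell,z\rangle$ are
$$2\mathbb E\langle\ell,z\rangle_H\quad\text{and}\quad \mathbb E\big(\|z\|^2-\|\ell\|_H^2-\langle\ell,z\rangle_H\big).$$
Both are therefore $O(\varepsilon)\mathcal V$. It follows that
$$(1-O(\varepsilon))\mathcal V\le2\mathbb E\|z\|^2+\mathbb E\|z\|_H^2\le3\sigma^{-2}\mathbb E\|z\|_H^2.$$

Up to a relative error $O(1/n)$, the restart acts on $\Sigma$ as the shear $\ell\mapsto\ell+z$. The shear raises $\mathcal V$ by
$$2\mathbb E\langle\ell,z\rangle_H+3\mathbb E\|z\|_H^2\ge(\sigma^2-O(\varepsilon))\mathcal V.$$
Since $\mathbb EV=(1+O(1/n))\mathcal V$, the restart multiplies $\mathbb EV$ by at least $1+0.9\sigma^2$.

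By (5), the ordinary iterations of a run multiply $\mathbb EV$ by at least $1-KM^2/n^2\ge1-\sigma^2/4$. The product of the two factors is at least $1+\sigma^2/3$. Lemma A.2 completes the proof.

*Part (b).* By part (a), we may assume $m=K/n\in[1,m_0]$. For $A=I$, the moments
$$(P,R,X)=\mathbb E\big(\|\ell\|^2,\ \langle\ell,z\rangle,\ \|z\|^2\big)$$
obey a closed linear recursion. As $n\to\infty$, its period map converges, uniformly in $m$, to a map $T_m$. This map follows
$$P'=2R,\qquad R'=X-P-R,\qquad X'=P-X$$
for time $m$, and then applies the shear $(P,R,X)\mapsto(P+2R+X,\ R+X,\ X)$.

Let $J=\sqrt{PX-R^2}$. Along the flow, $(J^2)'=(P+R)^2-J^2$. If $J$ and $P+R$ both vanish on an interval, the equations force $P=R=X=0$. So $T_m$ maps nonzero positive semidefinite moment matrices to positive definite ones.

For $J>0$ we have $J'\ge P+R-J$. Therefore $\Psi=J+R+X/2$ satisfies
$$\Psi'\ge\tfrac12(P+X)-J\ge0.$$
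The shear preserves $J$ and raises $\Psi$ by $X>0$.

The orbit of $(1,0,1)$ has $\Psi\ge3/2$, so the spectral radius of $T_m$ is at least $1$. It cannot equal $1$, because $T_m$ would then fix its Perron vector while strictly raising $\Psi$.

By compactness in $m$, for large $n$ the exact period map also has spectral radius above $1$ and maps the nonzero cone into its interior. By the Perron–Frobenius theorem for cones, every nonzero start grows geometrically. Lemma A.2 applies again. ∎

### B.5 The proof of Proposition 3.6

(a) Put $\theta=7/2$ and $\varsigma=\theta n/K$. Follow the components of $(\mathbb Ez,\ \varsigma\mathbb E\ell)$ along the given singular vector. By (2), an ordinary iteration rotates this pair by the angle $\varsigma/n$, up to an error $O(\varsigma^2/n)$. By (3), the period map is
$$\begin{pmatrix}\sin\theta/\theta&-(1-\cos\theta)/\theta\\ \sin\theta&\cos\theta\end{pmatrix}+O(\varsigma).$$
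The characteristic polynomial of the displayed matrix, evaluated at $-1$, equals
$$1+\cos\theta+2\sin\theta/\theta<-0.1.$$
So, for small $\varsigma$, the period map has distinct real eigenvalues, one of them below $-1$.

Both off-diagonal entries are nonzero, so neither axis is an eigenvector. The initial pair lies on the first axis. Its first component therefore grows geometrically in absolute value, and Jensen's inequality gives the claim.

(b) Write $\sigma=\sigma_{\min}(A)$. Every run has $\ell_0=0$, so $V_0\le2\sigma^{-2}\|z_0\|_H^2$. By (3) and (5),
$$\mathbb E\|A\bar x^K-c\|^2\le\frac{n^2}{K^2}V_0\le\frac12\|Ax^0-c\|^2.\qquad∎$$

## C Equivalence of Algorithm 1 and the recursion

### C.1 The proof of Proposition 3.1

Translate so that $x^\star=0$, and put $\dot w=\beta_1A^{-1}\dot y$. Step 2 gives
$$w_j=\dot w+\tfrac{j+n}n\hat x^j,$$
so $\ell_0=\dot w$. Step 3 reads $z_{j+1}=z_j-s_ie_i$. Step 4 gives
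$$(j+n)\bar x^{j+1}=(j+n)\hat x^j-ns_ie_i,$$
which is (3).

In an ordinary iteration, Step 1 gives $(j+n+1)\hat x^{j+1}=(j+n)\bar x^{j+1}+z_{j+1}$. Hence $w_{j+1}=w_j-s_ie_i+z_{j+1}/n$, that is, $\ell_{j+1}=\ell_j+z_{j+1}/n$.

In a restarting iteration, the new center is $y^j$. The new value of $\ell$ is therefore $w_j=\ell_j+z_j$. ∎
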